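# Sign Descent without Backpropagation: Only Laplace Tangents Always Converge

Claude

*Autonomous unpublished manuscript*

*Tangent laws are chosen to make forward gradients unbiased, but several optimizers act mainly on the sign of the estimate. We ask which laws preserve convergence once the sign is taken. In dimension at least three there is one answer up to rescaling: independent Laplace coordinates. With them, sign descent minimizes every convex Lipschitz function at the rate of forward SGD, which it cannot do with true gradients. No other law has such a guarantee, and Gaussian and Rademacher tangents can diverge almost surely. For Clipped SGD, no unbiased law works at all.*

## 1 Introduction

**Context** One pass of forward mode autodifferentiation along a random tangent $v$ gives the *forward gradient* $g=\langle\nabla f,v\rangle v$ of Baydin et al. [3]. Belouze [4] showed that Rademacher tangents minimize the mean squared error of $g$ among laws with independent standardized coordinates. He also observed that Clipped SGD and Adam, when given these estimates, behave like sign descent. He then proved that in dimension $n$ the signs of $g$ beat random guessing on only $O(\sqrt n)$ coordinates.

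The law of $v$ is thus designed for $g$, while the optimizer follows $\operatorname{sign}(g)$. Is there a tangent law for which $\operatorname{sign}(g)$ also points along the gradient on average? And what happens if we use a different one?

**Results** We answer both questions for $n\ge3$.

- With Laplace tangents, the mean of $\operatorname{sign}(g)$ is exactly a positive multiple of the gradient. On convex Lipschitz functions, sign descent then matches the standard bound for forward SGD up to a factor $\sqrt\pi$ (Theorem 5).
- Our main result is the converse (Theorem 10), which assumes no independence, density or moments. Rescaled Laplace laws are the only ones with such a guarantee. Every other law that descends linear objectives at a uniformly positive speed diverges on some piecewise linear convex function, almost surely and from every starting point.
- Exactly one symmetric law is unbiased, has the minimal error found in [4], and has this guarantee (Corollary 11).
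- With Clipped SGD, every unbiased law diverges on some convex function (Theorem 12). With Adam, the Rademacher law does so for all momentum parameters (Theorem 13).

**Outline** Sections 2 and 3 recall forward gradients and sign-based optimizers, and discuss earlier work. Section 4 classifies tangent laws. Section 5 gives explicit test functions and treats Adam. The appendix proves the two lemmas behind the converse.

## 2 Forward Gradients

Throughout, $n\geq3$ and $\|\cdot\|$ is the Euclidean norm. Scalar functions act on vectors coordinate by coordinate, and $\operatorname{sign}(0)=0$.

A *tangent law* is the law of a random vector $v\in\mathbb R^n\setminus\{0\}$. At a point with gradient $\mu$, the forward gradient is $g=\langle\mu,v\rangle v$. Replacing $v$ by $-v$ leaves $g$ unchanged, so we always take the law to be symmetric.

The estimate is unbiased for all $\mu$ exactly when $\mathbb E[vv^T]=I$. In that case
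$$\mathbb E\|g-\mu\|^2=\mathbb E\big[\|v\|^2\langle\mu,v\rangle^2\big]-\|\mu\|^2 .$$
The average of this error over the basis vectors is $\mathbb E\|v\|^4/n-1\ge n-1$, with equality exactly when $\|v\|^2=n$ almost surely. The error is then $(n-1)\|\mu\|^2$ for every $\mu$, the value found in [4] (see also [13]).

**Definition 1.** A tangent law is *unbiased* if $\mathbb E[vv^T]=I$. It is *minimally deviating* if, in addition, $\|v\|^2=n$ almost surely.

For a convex $f$, we write $\nabla f(\theta)$ for a subgradient selected before the tangent is drawn. For a maximum of linear forms, it is one of the active forms, as when forward mode runs through a branching program.

## 3 Sign-Based Optimization

We study the iterations
$$\theta_{t+1}=\theta_t-\alpha_t\,\psi(g_t),\qquad g_t=\langle\nabla f(\theta_t),v_t\rangle v_t, \tag{1}$$
with i.i.d. tangents $v_t$ and deterministic learning rates $\alpha_t>0$. *Sign descent* is the case $\psi=\operatorname{sign}$. It is also Adam [9] with $\beta_1=\beta_2=\varepsilon=0$. *Clipped SGD* is the case $\psi(y)=\max(-1,\min(y,1))$.

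**Definition 2 (Drift and speed).** The *drift* of (1) is $d(\mu)=\mathbb E\,\psi(\langle\mu,v\rangle v)$. A tangent law has *positive speed* if its drift for sign descent satisfies $\inf_{\|\mu\|=1}\langle\mu,d(\mu)\rangle>0$.

The quantity $\langle\mu,d(\mu)\rangle$ is the rate of descent on the linear objective $\langle\mu,\theta\rangle$, which is the test used in [4]. The usual laws pass it. For Rademacher tangents and unit $\mu$, the rate is $\mathbb E|\langle\mu,v\rangle|\ge1/\sqrt3$, by Hölder's inequality and $\mathbb E\langle\mu,v\rangle^4\le3$. For Gaussian or spherical tangents, $d(\mu)=\frac2\pi\arcsin(\mu)$, so the rate is at least $2/\pi$.

With true gradients, sign descent can fail on nonsmooth convex functions, as shown by Karimireddy et al. [8]. Parshakova et al. [14] and Lai et al. [11] extended this to Muon and to every fixed momentum. The known repairs modify the optimizer. They use error feedback [8, 14], momentum tending to one [11], or injected noise scaled to the largest past gradients [16]. We keep the optimizer and change only the tangent law.

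In zeroth-order optimization, Liu et al. [12] analyze sign descent on smooth objectives. One-bit estimators such as [6] take the sign of a directional derivative, but leave the direction unquantized. The closest work is that of Akhavan et al. [1]. They multiply a finite difference along a uniform point $\zeta$ of the $\ell_1$ sphere by $\operatorname{sign}(\zeta)$, and obtain an unbiased estimate of a smoothed gradient. Our Lemma 4 is a one-bit form of their identity, which is Stein's identity for the Laplace law. To our knowledge, the converse and the impossibility result for clipping are new.

## 4 Choice of Tangent Law

### 4.1 The Laplace Law

Let $\ell\in\mathbb R^n$ have independent coordinates with density $\frac12e^{-|x|}$. Sign descent sees only the direction of its tangent, which motivates the following definition.

**Definition 3 (Laplace type).** A tangent law is of *Laplace type* if $v/\|v\|$ has the law of $D^{-1}\ell/\|D^{-1}\ell\|$ for a positive diagonal matrix $D$. Equivalently, $v/\|v\|$ has density proportional to $\|Du\|_1^{-n}$ on the unit sphere.

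The equivalence follows by integrating $e^{-\|Dx\|_1}$ along rays.

**Lemma 4 (Unbiased signs).** *For every $\mu\neq0$,*
$$\mathbb E\operatorname{sign}\big(\langle\mu,\ell\rangle\ell\big)=c(\mu)\,\mu,\qquad \frac1{\sqrt\pi\,\|\mu\|}\le c(\mu)\le\frac1{\|\mu\|}.$$

*Proof.* We have $\mathbb Ee^{iy\ell_j}=1/(1+y^2)$ and $\mathbb E[\operatorname{sign}(\ell_j)e^{iy\ell_j}]=iy/(1+y^2)$. By independence,
$$\mathbb E\big[\operatorname{sign}(\ell_j)\sin(r\langle\mu,\ell\rangle)\big]=r\mu_j\prod_k(1+r^2\mu_k^2)^{-1}.$$
Now use $\operatorname{sign}(y)=\frac2\pi\int_0^\infty\sin(ry)\,dr/r$, whose partial integrals are uniformly bounded. Dominated convergence gives the identity with
$$c(\mu)=\frac2\pi\int_0^\infty\prod_k(1+r^2\mu_k^2)^{-1}\,dr .$$
The bounds follow from $1+r^2\|\mu\|^2\le\prod_k(1+r^2\mu_k^2)\le e^{r^2\|\mu\|^2}$. ∎

A coordinate with $\mu_j\ne0$ thus has the correct sign with probability $\frac12+\frac12c(\mu)|\mu_j|$. The total advantage over guessing is still $O(\sqrt n)$, as in [4]. But it is shared among the coordinates in exact proportion to $|\mu_j|$, so the frequency of mistakes encodes the magnitudes that the sign discards.

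**Theorem 5 (Convergence).** *Take a law of Laplace type, and let $K$ be the condition number of $D$. Let $f$ be convex and $L$-Lipschitz, with a minimizer $\theta^*$ such that $\|\theta_0-\theta^*\|\le R$. Then sign descent satisfies*
$$\sum_{t<T}\alpha_t\,\mathbb E\big[f(\theta_t)-f(\theta^*)\big]\le CL\Big(R^2+n\sum_{t<T}\alpha_t^2\Big) \tag{2}$$
*with $C=\sqrt\pi K/2$. In particular, for $D=I$ and $\alpha_t=R/\sqrt{nT}$, the average iterate has expected error at most $\sqrt\pi\,LR\sqrt{n/T}$.*

*Proof.* Scale $D$ so that its diagonal entries lie in $[1,K]$. By Lemma 4, the drift is $d(\mu)=c(D^{-1}\mu)D^{-1}\mu$. Moreover $c(D^{-1}\mu)\ge1/(\sqrt\pi L)$ whenever $0<\|\mu\|\le L$.

Put $V_t=\langle\theta_t-\theta^*,D(\theta_t-\theta^*)\rangle$. Expanding the square and using convexity gives
$$\mathbb E[V_{t+1}\mid\text{past}]\le V_t-\frac{2\alpha_t}{\sqrt\pi L}\big(f(\theta_t)-f(\theta^*)\big)+Kn\alpha_t^2 .$$
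This also holds when $\nabla f(\theta_t)=0$, since $\theta_t$ is then a minimizer. Sum over $t$ and use $V_0\le KR^2$. The last claim follows from Jensen's inequality. ∎

For comparison, the same argument gives $LR\sqrt{n/T}$ for forward SGD with a minimally deviating law.

### 4.2 Mistakes of Every Other Law

We first describe a finite certificate of divergence.

**Definition 6 (Trap).** A *trap* for (1) is a finite set $\mu_1,\dots,\mu_m$ with two properties. Its convex hull contains $0$ in its interior, and some vector $a$ satisfies $\langle a,d(\mu_j)\rangle<0$ for all $j$.

**Lemma 7.** *Suppose $\psi$ is bounded and $\mu_1,\dots,\mu_m$ is a trap. Then $f(\theta)=\max_j\langle\mu_j,\theta\rangle$ is convex and Lipschitz, with unique minimizer $0$. For every $\theta_0$ and all bounded learning rates with $\sum\alpha_t=\infty$, we have $f(\theta_t)\to+\infty$ almost surely.*

*Proof.* The first property of a trap gives $f(\theta)\ge r\|\theta\|$ for some $r>0$. Let $\eta=-\max_j\langle a,d(\mu_j)\rangle>0$ and $\tau_t=\sum_{k<t}\alpha_k$. Whichever forms are active along the way,
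$$\langle a,\theta_t\rangle\ge\langle a,\theta_0\rangle+\eta\tau_t+\sum_{k<t}\alpha_k\xi_k,$$
where the $\xi_k$ are uniformly bounded martingale differences. Since the rates are bounded, $\sum_k\alpha_k^2/\tau_{k+1}^2<\infty$. By the strong law for martingales, the last sum is $o(\tau_t)$ almost surely. Hence $\|\theta_t\|\to\infty$. ∎

For sign descent, this does not depend on how ties are broken. The iterates stay in a translate of a fixed countable set, so for almost every $\theta_0$ they never meet a kink of $f$.

The converse has two steps, both proved in the appendix. The first says that a drift with no trap is linear up to scale. Boudou et al. [5] prove a result in a similar spirit: only affine gradient aggregation preserves monotonicity.

**Lemma 8 (Rigidity).** *Suppose a tangent law has positive speed and sign descent has no trap. Then there is an invertible matrix $A$ such that $d(\mu)$ is a positive multiple of $A\mu$ for all $\mu\ne0$.*

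The second step recovers the law from its drift. We state it for signed powers, which we will need for clipping. For $0\le s<1$, write $y^{\langle s\rangle}=\operatorname{sign}(y)|y|^s$, and set
$$d_s(\mu)=\mathbb E\big[(\langle\mu,v\rangle v)^{\langle s\rangle}\big],\qquad \sigma_s(E)=\mathbb E\big[\|v\|^{2s}\,\mathbf 1\{v/\|v\|\in E\}\big].$$
Thus $d_0$ is the drift of sign descent, and $\sigma_0$ is the law of the direction of $v$.

**Lemma 9 (Inversion).**

*(a) Let $0\le s<1$ and $\mathbb E\|v\|^{2s}<\infty$. If $d_s(\mu)\in\mathbb R\mu$ for all $\mu$, then $\sigma_s$ has density proportional to $\|u\|_{1+s}^{-n-2s}$.*

*(b) Let $A$ be invertible with nonzero diagonal entries. If $d_0(\mu)\in\mathbb RA\mu$ for all $\mu$, then the law is of Laplace type.*

**Theorem 10 (Only Laplace tangents always converge).** *If a tangent law has positive speed and is not of Laplace type, then sign descent has a trap.*

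*Moreover, an arbitrary tangent law is of Laplace type if and only if there is a constant $C$ such that (2) holds for all $f$, $\theta_0$, $T$ and learning rates.*

*Proof.* Suppose the speed is positive and there is no trap. Lemma 8 gives a matrix $A$. Its diagonal entries are positive, because $\langle e_i,d(e_i)\rangle>0$. By Lemma 9(b), the law is of Laplace type.

One direction of the equivalence is Theorem 5. For the other, assume (2) and take $\alpha_t=1/(t+1)$, so that the right side of (2) is bounded in $T$. By Lemma 7 there is no trap. It remains to show that the speed is positive.

If it is not, then for each $\eta>0$ some unit $\mu$ has $\langle\mu,d(\mu)\rangle\le\eta$. Take $f(\theta)=|\langle\mu,\theta\rangle|$ and $\theta_0=\mu$, so that $L=R=1$. Convexity and the oddness of $d$ give $\mathbb Ef(\theta_t)\ge1-\eta\sum_{k<t}\alpha_k$. Choosing $T$ large and then $\eta$ small contradicts (2). ∎

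The Gaussian law of [3] therefore has a trap, as do the Rademacher and spherical laws of [4]. Fortunately, avoiding traps costs nothing in mean squared error.

**Corollary 11.** *Exactly one tangent law is both minimally deviating and of Laplace type. It is the law of*
$$v^\star=\sqrt n\;\ell/\|\ell\| .$$

*Proof.* The law of $v^\star$ is invariant under signed permutations and $\|v^\star\|^2=n$, so it is minimally deviating.

Any candidate has the form $v=\sqrt nD^{-1}\ell/\|D^{-1}\ell\|$. Put $w_i=D_{ii}^{-2}$ and $r=\sum_{i\ge3}w_i\ell_i^2$. If $w_1>w_2$, then almost surely
$$\frac{w_1\ell_1^2}{w_1\ell_1^2+w_2\ell_2^2+r}>\frac{w_2\ell_1^2}{w_2\ell_1^2+w_1\ell_2^2+r}.$$
Take expectations and exchange $\ell_1$ and $\ell_2$ on the right. This gives $\mathbb Ev_1^2>\mathbb Ev_2^2$, contradicting unbiasedness. The same applies to any pair of coordinates, so $D$ is scalar. ∎

### 4.3 Clipped SGD

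Clipped SGD acts like SGD on small gradients and like sign descent on large ones. The law $v^\star$ is correct in both limits, so one might expect it to work in between. In fact no unbiased law does.

**Theorem 12.** *Let $\psi$ be odd, bounded and nondecreasing, and differentiable at $0$ with $\psi'(0)>0$. Then (1) has a trap for every unbiased tangent law.*

Besides clipping, this covers $\psi(y)=y/(|y|+\varepsilon)$, which is Adam with $\beta_1=\beta_2=0$ and $\varepsilon>0$.

*Proof.* **Step 1: a drift that is not parallel to the gradient has a trap.** Since $|\psi(y)|\le C|y|$, dominated convergence gives $d(\lambda\mu)/\lambda\to\psi'(0)\mu$ as $\lambda\downarrow0$.

Suppose $d(\mu_0)\notin\mathbb R\mu_0$. Choose $a$ with $\langle a,d(\mu_0)\rangle<0<\langle a,\mu_0\rangle$. Choose a basis $\mu_1,\dots,\mu_n$ with average $-\mu_0$, so close to $-\mu_0$ that $\langle a,\mu_j\rangle<0$ for all $j\ge1$. For small $\lambda>0$, the set $\{\mu_0,\lambda\mu_1,\dots,\lambda\mu_n\}$ is a trap.

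We now assume that $d(\mu)\in\mathbb R\mu$ for all $\mu$, and derive a contradiction.

**Step 2: the conditional moments of $\|v\|$.** As $\lambda\to\infty$, we have $d(\lambda\mu)\to\psi(\infty)d_0(\mu)$. For $0<s<1$, Fubini's theorem gives
$$\int_0^\infty d(\lambda\mu)\,\frac{d\lambda}{\lambda^{1+s}}=d_s(\mu)\int_0^\infty\psi(y)\,\frac{dy}{y^{1+s}},$$
and the last integral is finite and positive. So Lemma 9(a) applies for every $s\in[0,1)$.

Let $M_u(s)=\mathbb E\big[\|v\|^{2s}\mid v/\|v\|=u\big]$. Since $\mathbb E\|v\|^2<\infty$, this function is holomorphic on the strip $\Sigma=\{0<\operatorname{Re}s<1\}$ for almost every $u$. For real $s$, it is the density of $\sigma_s$ with respect to $\sigma_0$. Hence, for almost every $u$ and all rational $s\in(0,1)$,
$$M_u(s)=C(s)\,\|u\|_1^n\,Z_u(s)^{-\gamma(s)}, \tag{3}$$
where $C(s)>0$ does not depend on $u$, and
$$Z_u(s)=\sum_i|u_i|^{1+s},\qquad\gamma(s)=2+\frac{n-2}{1+s}.$$

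**Step 3: no law has these moments.** We compare two directions.

- If $|w_1|>\sum_{i\ge2}|w_i|$, then $Z_w$ has no zero in $\Sigma$.
- If $u$ is proportional to $(1,b,b,0,\dots,0)$ with $b=2^{-2/3}$, then $Z_u$ vanishes at $s=\frac12+i\pi/\log b$. By Hurwitz's theorem, $Z_u$ has a zero in $\Sigma$ for all nearby $u$ as well.

Both behaviors occur on open sets, so we can choose such $w$ and $u$ among the directions for which Step 2 holds. The function
$$Q=\big(\|u\|_1/\|w\|_1\big)^n\,Z_w^{\gamma}\,M_w/M_u$$
is meromorphic on $\Sigma$. By (3) and continuity, $Q=Z_u^\gamma$ on $(0,1)$. Since $n\ge3$, the derivative $\gamma'$ never vanishes, and on $(0,1)$ we get
$$\log Z_u=\frac1{\gamma'}\Big(\frac{Q'}Q-\gamma\frac{Z_u'}{Z_u}\Big).$$
The right side is meromorphic on $\Sigma$. By the identity theorem, its derivative equals $Z_u'/Z_u$ throughout $\Sigma$. The derivative of a meromorphic function has no residues, whereas $Z_u'/Z_u$ has a positive residue at a zero of $Z_u$. This is the contradiction. ∎

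## 5 Test Functions

Theorem 10 does not exhibit its traps. Here are examples that can be checked by hand.

**Sign descent** In $\mathbb R^3$, take
$$f(\theta)=\max\big(3\theta_1,\ 3\theta_2-2\theta_1,\ 3\theta_3-2\theta_1,\ \theta_1-3\theta_2-3\theta_3\big).$$
The four gradients span $\mathbb R^3$ and sum to zero. With Rademacher tangents their drifts are $e_1$, $e_2$, $e_3$ and $\frac12(1,-1,-1)$. So they form a trap, with $a=-(3,1,1)$.

For true gradients, use $(1,1,1)$ and the three permutations of $(1,1,-3)$. Their sign vectors all have positive coordinate sum, so the proof of Lemma 7 applies with $a=-(1,1,1)$. On the maximum of these four forms, sign descent diverges with backpropagation, while with Laplace forward gradients it satisfies Theorem 5.

**Adam** Adam keeps bias-corrected moving averages $\hat m_t$ of $g_t$ and $\hat p_t$ of $g_t^2$, with parameters $\beta_1$ and $\beta_2$. Its step is $-\alpha_t\hat m_t/(\sqrt{\hat p_t}+\varepsilon)$.

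Skewed gradient noise is known to bias Adam [7, 15], and the proof below uses that mechanism. Here the objective has no noise, and the skew is created by the symmetric Rademacher tangents themselves.

**Theorem 13.** *Let $\beta_1,\beta_2\in[0,1)$ and $\varepsilon>0$. For $\delta>0$, the convex function*
$$f_\delta(\theta)=3\max(\theta_1,\theta_2,\theta_3)-(1+\delta)(\theta_1+\theta_2+\theta_3)$$
*has infimum $-\infty$. If $\delta$ is small enough, Adam with Rademacher tangents satisfies $f_\delta(\theta_t)\to+\infty$ almost surely. This holds for every $\theta_0\in\mathbb R^n$ and all nonincreasing learning rates with $\sum\alpha_t=\infty$.*

*Proof.* On the line $\theta_1=\theta_2=\theta_3$ we have $f_\delta=-3\delta\theta_1$, which gives the infimum. Put $X_t=\theta_{t,1}+\theta_{t,2}+\theta_{t,3}$. Since $f_\delta(\theta_t)\ge-\delta X_t$, it suffices to prove $X_t\to-\infty$.

Let $j_t$ be the active index at time $t$, and set
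$$k_t=v_{t,j_t}(v_{t,1}+v_{t,2}+v_{t,3}),\qquad y_t=3-(1+\delta)k_t .$$
Whatever the past, $k_t$ equals $3,1,-1$ with probabilities $\frac14,\frac12,\frac14$. So the $k_t$ are i.i.d. The directional derivative is $v_{t,j_t}y_t$, hence
$$g_{t,1}+g_{t,2}+g_{t,3}=k_ty_t,\qquad g_{t,i}^2=y_t^2\quad\text{for all }i .$$

Extend $(k_t)$ to an i.i.d. sequence indexed by $\mathbb Z$, and define
$$Y_t=\frac{(1-\beta_1)\sum_{r\ge0}\beta_1^r\,k_{t-r}y_{t-r}}{\big((1-\beta_2)\sum_{r\ge0}\beta_2^r\,y_{t-r}^2\big)^{1/2}+\varepsilon}.$$
This sequence is bounded, stationary and ergodic. The effects of initialization and bias correction vanish uniformly as $t\to\infty$, so $X_{t+1}-X_t=-\alpha_t(Y_t+o(1))$.

We claim that $\mathbb EY_0>0$ when $\delta=0$. The pair $(k_ty_t,y_t^2)$ then equals $(0,0)$, $(2,4)$ or $(-4,16)$, with probabilities $\frac14,\frac12,\frac14$. Condition on all variables except $k_{-r}$, and write the reciprocal of the denominator as $\phi(y_{-r}^2)$. The $r$-th term of $Y_0$ has conditional mean
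$$(1-\beta_1)\beta_1^r\big(\phi(4)-\phi(16)\big).$$
This is nonnegative for all $r$ and positive for $r=0$, which proves the claim.

By bounded convergence, $\mathbb EY_0>0$ for small $\delta>0$ as well. The ergodic theorem and summation by parts give $X_T/\sum_{t<T}\alpha_t\to-\mathbb EY_0<0$ almost surely. ∎

The same failure occurs on $\max(f_\delta,0)$, which has minimizers. The two runs agree while $X_t<0$. The variable $\sup_t(X_t-X_0)$ is almost surely finite, and its law does not depend on $\theta_0$. So the probability of divergence tends to one as $X_0\to-\infty$.

## 6 Conclusion

Mean squared error does not distinguish between minimally deviating tangent laws, but sign descent selects exactly one: a normalized Laplace vector. With it, the mistakes of forward gradients remove a bias that true gradients suffer from. The factor $\sqrt n$ in the rate remains.

Several questions are open. We treated one tangent per step and no minibatch noise. With minibatches, the factor $c(\mu)$ reweights the samples. For Adam with memory we ruled out only the Rademacher law, although Theorem 12 suggests that no unbiased law works. Finally, $\operatorname{sign}$ is the gradient of the $\ell_1$ norm, and the Laplace density is proportional to $e^{-\|v\|_1}$. This suggests trying the corresponding nuclear norm density for Muon.

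## A Appendix

### Which drifts have no trap?

We use the fundamental theorem of projective geometry [2, Chapter II]: for $n\ge3$, a bijection of the projective space of $\mathbb R^n$ that maps lines onto lines is induced by an invertible linear map.

*Proof of Lemma 8.* Let $S$ be the unit sphere. Call a map $F:S\to S$ *acute* if it is odd and $\langle x,F(x)\rangle\ge\kappa$ on $S$ for some $\kappa>0$. We extend such maps by $F(x)=F(x/\|x\|)$. We do not assume continuity. Say that $b\in S$ *represents* $a\in S$ for $F$ if
$$\langle a,F(x)\rangle\,\langle b,x\rangle\ge0\quad\text{for all }x\neq0 .$$

**Step 1: if $b$ represents $a$ for an acute $F$, then $\langle a,b\rangle\ge\kappa/2$.** For $0<t<\kappa/2$, the direction of $x=a-tb$ is within $2t$ of $a$. So $\langle a,F(x)\rangle\ge\kappa-2t>0$. It follows that $\langle b,x\rangle\ge0$, that is, $\langle a,b\rangle\ge t$.

**Step 2: if every $a$ has a representative for an acute $F$, then it has only one.** Suppose $b\ne b'$ both represent $a$. Then $\langle a,F\rangle=0$ on the nonempty open convex cone
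$$W=\{x:\langle b,x\rangle>0>\langle b',x\rangle\}.$$
Since $n\ge3$, some unit vector $z$ is orthogonal to $b$ and $b'$, and both $z$ and $-z$ lie in the closure of $W$. Acuteness then prevents $F$ from being constant on $W$. Pick $x_1,x_2\in W$ with $F(x_1)\ne F(x_2)$.

The inequalities $\langle a',F(x_1)\rangle>0>\langle a',F(x_2)\rangle$ define a nonempty open set of vectors $a'$. By avoiding countably many hyperplanes, choose such an $a'$ with $\langle a',F\rangle\ne0$ on a countable dense subset of $W$.

For $\lambda\in\mathbb R$, we have $\langle a'+\lambda a,F\rangle=\langle a',F\rangle$ on $W$. Let $b_\lambda$ represent the direction of $a'+\lambda a$. Then $\langle b_\lambda,x\rangle\langle b_0,x\rangle\ge0$ on the dense subset, and hence on all of $W$. The hyperplane $b_0^\perp$ meets the segment $[x_1,x_2]$, so it cuts through the open set $W$. This forces $b_\lambda=b_0$.

Letting $\lambda\to\pm\infty$, we find that $b_0$ represents both $a$ and $-a$. This contradicts Step 1.

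**Step 3: the direction of the drift is continuous.** Take $F=d/\|d\|$. It is acute, because the speed is positive and $\|d\|\le\sqrt n$.

Fix $a\in S$. The set $\{x\in S:\langle a,F(x)\rangle<0\}$ lies in a closed half-space $\{\langle b,\cdot\rangle\le0\}$. Otherwise $0$ would be interior to its convex hull, and finitely many of its points would form a trap. By oddness, $b$ represents $a$.

By Step 2 this defines a map $G(a)=b$. It is odd by uniqueness and acute by Step 1. It is continuous, because representation is a closed relation on the compact set $S\times S$.

The inequality $\langle a,F(x)\rangle\langle G(a),x\rangle\ge0$ also says that $F(x)$ represents $x$ for $G$. Applying Step 2 to $G$ shows in the same way that $F$ is continuous.

**Step 4: $F$ preserves lines.** If $\langle G(a),x\rangle=0$, move $x$ slightly to either side of $G(a)^\perp$. Continuity of $F$ gives $\langle a,F(x)\rangle=0$. The symmetric argument gives the converse, so
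$$\langle a,F(x)\rangle=0\iff\langle G(a),x\rangle=0 .$$
Both maps are continuous and acute, so they are homotopic to the identity and therefore onto. A vector lies in a span exactly when every vector orthogonal to the span is orthogonal to it. Hence
$$x\in\operatorname{span}(x_1,\dots,x_k)\iff F(x)\in\operatorname{span}\big(F(x_1),\dots,F(x_k)\big).$$
The cases $k=1,2$ show that $F$ induces a bijection of projective space that maps lines onto lines. So $F(x)=\pm Ax/\|Ax\|$ for an invertible $A$. The sign is constant by continuity, and we absorb it into $A$. ∎

### Can the law be read from the drift?

We extend the law homogeneously and use the Fourier transform, a standard technique in convex geometry [10].

*Proof of Lemma 9.* Put $B=I$ in case (a), and $B=A^{-1}$ and $s=0$ in case (b). In both cases $Bd_s(\mu)\in\mathbb R\mu$. In polar coordinates $x=ru$ on $U=\mathbb R^n\setminus\{0\}$, define the locally finite measures
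$$\rho=r^{-1-2s}\,dr\,\sigma_s(du),\qquad \omega=x^{\langle s\rangle}\rho,\qquad W=B\omega .$$
As a distribution, $W$ is odd and homogeneous of degree $-n-s$.

**$W$ is a gradient.** Let $\varphi\in C_c^\infty(U)$ be even, and write $\varphi(x)=\int h(\mu)\cos\langle\mu,x\rangle\,d\mu$ with $h$ a Schwartz function. For some $k_s>0$,
$$\int_0^\infty\sin(ry)\,r^{-1-s}\,dr=k_s\,y^{\langle s\rangle},$$
and the integrals over subintervals are bounded by a constant times $|y|^s$. Fubini's theorem on annuli and dominated convergence give
$$\int\partial_j\varphi\,dW_i=-k_s\int h(\mu)\,\mu_j\,\big(Bd_s(\mu)\big)_i\,d\mu .$$
The right side is symmetric in $i$ and $j$. For odd $\varphi$, the left side vanishes by parity. Thus $\partial_jW_i=\partial_iW_j$ on $U$.

Set $\Lambda=\sum_ix_iW_i$. Then $\partial_j\Lambda=W_j+\sum_ix_i\partial_iW_j$, and Euler's identity gives
$$\Lambda=\langle x,Bx^{\langle s\rangle}\rangle\,\rho,\qquad\nabla\Lambda=(1-n-s)\,B\omega . \tag{4}$$
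Both $\Lambda$ and its gradient are locally finite measures. Its mollifications are therefore locally bounded in $W^{1,1}$, and by compactness $\Lambda$ is a locally integrable function.

**Part (a).** Let $N(x)=\|x\|_{1+s}$. By (4), $\Lambda=N^{1+s}\rho$. So $\rho$ is absolutely continuous and $\Lambda\in W^{1,1}_{\mathrm{loc}}(U)$. Since $\nabla N=N^{-s}x^{\langle s\rangle}$ almost everywhere, (4) gives $\nabla(N^{n+s-1}\Lambda)=0$. As $U$ is connected, $\rho$ is a constant times $N^{-n-2s}$, which is the claim.

**Part (b).** For $z\in\{\pm1\}^n$, let $O_z$ be the open orthant with signs $z$, and put $t_z(x)=\langle x,Bz\rangle$. On $O_z$, equation (4) reads $\Lambda=t_z\rho$ and $\nabla\Lambda=(1-n)Bz\,\rho$. Hence $\nabla(t_z^{n-1}\Lambda)=0$ there.

On each of the convex sets $O_z\cap\{t_z>0\}$ and $O_z\cap\{t_z<0\}$, the measure $\rho$ is therefore a constant times $|t_z|^{-n}$. If that constant is nonzero, $t_z$ cannot vanish at a nonzero point $x_0$ of the closure of the set. Indeed, $|t_z(x)|\le C\|x-x_0\|$ would make $\rho$ infinite near $x_0$. So each orthant is of one of two kinds:

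1. $\Lambda=0$ almost everywhere on $O_z$.
2. $\Lambda=\pm\langle a_z,x\rangle^{1-n}$ on $O_z$, where $a_z=\lambda_zBz$ for a scalar $\lambda_z\ne0$, and $\langle a_z,x\rangle>0$ on $\overline{O_z}\setminus\{0\}$.

Consider the wall $\{x_i=0\}$ between two adjacent orthants, and let $J$ be the jump of $\Lambda$ across it. The part of $\nabla\Lambda$ carried by the wall is $Je_i$ times surface measure. On the other hand, $(A\nabla\Lambda)_i=(1-n)\operatorname{sign}(x_i)\rho$ gives the wall no mass. Hence $A_{ii}J=0$, so $J=0$.

If one orthant were of the first kind, its neighbors would be too, and so would all orthants. This would give $\omega=0$, which is false. So all orthants are of the second kind.

Continuity across the walls now says that $a_z$ and $a_{z'}$ agree outside coordinate $i$ whenever $z$ and $z'$ differ only in that coordinate. Thus $(a_z)_j$ depends only on $z_j$. Since $\Lambda$ is even, $a_z=Dz$ for a positive diagonal matrix $D$, and $|\Lambda|=\|Dx\|_1^{1-n}$.

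Finally, $ADz=\lambda_zz$, so every sign vector is an eigenvector of $AD$. Let $z'$ and $z''$ each differ from $z$ in one coordinate, with $z'\ne z''$. Since $n\geq3$, these three vectors are linearly independent, and $z'+z''-z$ is again a sign vector. This forces $\lambda_z=\lambda_{z'}=\lambda_{z''}$. So all the $\lambda_z$ agree, and $B$ is a multiple of $D$.

The first equation in (4) now shows that $\rho$ is a constant times $\|Dx\|_1^{-n}$. The law is therefore of Laplace type. ∎
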